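# The limit experiment for the nonparametric regression model with $m$-extended negatively dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equispaced nonparametric regression whose errors are only known to be centered and $m$-extended negatively dependent with constant $M>1$, with variances at most $\sigma^2$ and bounded $p$th moments. Let the regression function lie in a Sobolev ball of order $\nu>1$, and let $p>2+1/(2\nu-1)$. We prove that the model is asymptotically equivalent to a signal-plus-noise model of level $\sigma\sqrt{m/n}$ whose noise obeys a sub-Gaussian bound for test functions of constant sign. The equivalence holds for the worst-case risks of all bounded losses, up to arbitrarily small changes of $\sigma$ and $M$. It fails if $1/2<\nu<1$ or $2<p<2+1/(2\nu-1)$. Under the conditions for equivalence, we obtain the minimax rate of pointwise complete consistency, with its exact constant, over every symmetric convex subclass. We also show that signal detection is polynomially harder than in Gaussian white noise.

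**MSC:** 62B15; 62G08; 62G20

**Keywords:** Asymptotic equivalence; Complete consistency; Minimax rate; Nonparametric regression model; $m$-extended negative dependence

## 1 Introduction

We are concerned with the regression model
$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad t_{ni}=i/n,\quad 1\le i\le n, \tag{1}$$
in which $g$ is an unknown function on $[0,1]$ and the centered errors need be neither independent nor identically distributed. Antoniadis et al. [1] proposed the wavelet estimator
$$g_n(t)=\sum_{i=1}^nY_{ni}\int_{(i-1)/n}^{i/n}E_k(t,s)\,ds, \tag{2}$$
where $E_k$ is the projection kernel of a multiresolution analysis at level $k$. Much recent work on (1) and (2) uses the following dependence conditions, due to Liu [2] and Wang et al. [3].

**Definition 1.1** Random variables $X_1,\dots,X_n$ are extended negatively dependent (END) with constant $M\ge1$ if, for all real $x_1,\dots,x_n$,
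$$P(X_i>x_i\ \forall i)\le M\prod_iP(X_i>x_i),\qquad P(X_i\le x_i\ \forall i)\le M\prod_iP(X_i\le x_i).$$
They are $m$-END with constant $M$ if every subfamily whose indices are at least $m$ apart is END with constant $M$.

Li et al. [4] proved weak consistency of (2) for negatively associated errors. For END errors, Wang et al. [5] proved complete consistency of weighted estimators, and Ding et al. [6] obtained rates for (2). For $m$-END errors, Xu et al. [7] proved mean consistency of weighted estimators. He and Chen [8] showed that (2) is completely consistent at a rate close to $n^{-1/3}$, given Sobolev smoothness $3/2$ and five moments.

These are upper bounds for particular estimators. Their proofs split the weights into positive and negative parts and apply an inequality for sums with weights of one sign. They do not tell us whether the dependence assumption contains more information than this, or what the best procedure can achieve.

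When the error law is given, such questions are answered for all decision problems at once by asymptotic equivalence in the sense of Le Cam [9]. Brown and Low [10] proved that regression with independent Gaussian errors is equivalent to Gaussian white noise for smoothness above $1/2$. Grama and Nussbaum [11] treated independent non-Gaussian errors, and Reiß [12] treated multivariate and random designs. Cai and Zhou [13] used binned medians for robust regression, and Schmidt-Hieber [14] treated fractional Gaussian noise.

We prove a theorem of this kind for the whole class of $m$-END errors. The limit is not white noise, but the following class.

**Definition 1.2** For $M\ge1$, let $\mathcal Z(M)$ be the class of centered processes $Z(u)$, linear in $u\in L^2[0,1]$, such that
$$Ee^{Z(u)}\le Me^{\|u\|^2/2}\qquad\text{whenever }u\ge0\text{ or }u\le0. \tag{3}$$

Condition (3) is a continuous relative of the acceptability condition of Giuliano Antonini et al. [15]. Because the error law is unknown, we apply Le Cam's comparison to worst-case risks.

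**Definition 1.3** A model $\mathcal A$ assigns to each $g$ in a set $\mathcal F$ a family of possible laws of the observation. The risk $R_{\mathcal A}(g)$ of a randomized decision rule is the supremum of its expected loss over this family. The deficiency $\delta(\mathcal A,\mathcal B)$ is the infimum of the $\epsilon\ge0$ with the following property. For every action space, every loss $\ell(g,a)\in[0,1]$, and every rule in $\mathcal B$, some rule in $\mathcal A$ satisfies
$$R_{\mathcal A}(g)\le R_{\mathcal B}(g)+\epsilon\qquad\text{for all }g\in\mathcal F.$$

Above explicit smoothness and moment thresholds, we show that (3) describes the entire asymptotic statistical content of $m$-END with $M>1$. The main step is a converse to the usual exponential inequality: every noise satisfying (3) can be imitated by bounded $m$-END errors with nearly the same constants. We also prove that neither threshold can be lowered, and we determine the optimal rate of complete consistency.

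Throughout, $\|\cdot\|$ is the norm of $L^2[0,1]$, $|\cdot|$ is the Euclidean norm, and $x^\pm=\max(\pm x,0)$, taken coordinatewise for vectors. We drop the index $n$ in (1) and put $\lambda_n=\sqrt{6\log n}$. Constants $C$ and terms $o(1)$ are uniform in $g$ and in the noise law.

Section 2 contains the results, Sect. 3 the lemmas, and Sect. 4 the proofs of the results.

## 2 Main results

Write $\|f\|_{H^\nu}^2=\int|\hat f(w)|^2(1+w^2)^\nu\,dw$, where $\hat f$ is the Fourier transform. We use the following assumptions.

- $(H_1)$ $g$ belongs to the set $\mathcal F$ of restrictions to $[0,1]$ of real functions with $\|f\|_{H^\nu}\le L$, where $\nu>1/2$ and $L>0$.
- $(H_2)$ The errors are $m$-END with constant $M>1$. They satisfy $E\varepsilon_i=0$, $E\varepsilon_i^2\le\sigma^2$, and $E|\varepsilon_i|^p\le B^p$, where $p>2$ and $B>\sigma>0$.
- $(H_3)$ $\nu>1$ and $p>p_\nu:=2+1/(2\nu-1)$.

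*Remark 2.1* All these constants are known and do not depend on $n$. Neither stationarity nor stochastic domination is assumed.

Let $\mathcal R_n$ be model (1) with $g\in\mathcal F$ and all error laws satisfying $(H_2)$. Let $\mathcal W_n(\sigma',M')$ be the model in which one observes
$$X(u)=\langle g,u\rangle+\sigma'\sqrt{m/n}\;Z(u),\qquad u\in L^2[0,1], \tag{4}$$
with $g\in\mathcal F$ and arbitrary $Z\in\mathcal Z(M')$. Our first result is the equivalence.

**Theorem 2.1** *Suppose $(H_1)$–$(H_3)$ hold. For all $0<\sigma_1<\sigma<\sigma_2$ and $1\le M_1<M$,*
$$\delta\big(\mathcal R_n,\mathcal W_n(\sigma_2,M)\big)\to0 \tag{5}$$
*and*
$$\delta\big(\mathcal W_n(\sigma_1,M_1),\mathcal R_n\big)\to0. \tag{6}$$

*Remark 2.2* For every subclass of $\mathcal F$ and every sequence of losses with values in $[0,1]$, the minimax risk in (1) therefore lies, up to $o(1)$, between those in $\mathcal W_n(\sigma_1,M_1)$ and $\mathcal W_n(\sigma_2,M)$. The gap $m$ multiplies the variance, and $M$ passes to the limit unchanged. The proof of (5) uses only block averages of truncated responses, that is, a Haar version of (2).

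The next theorem shows that both thresholds in $(H_3)$ are sharp.

**Theorem 2.2** *Suppose $(H_1)$ and $(H_2)$ hold.*

(i) *If $p<p_\nu$, then $\delta(\mathcal R_n,\mathcal W_n(\sigma_2,M_2))\to1$ for all $\sigma_2>0$ and $M_2\ge1$.*

(ii) *If $\nu<1$, there is $c_\nu\in(0,1)$, depending only on $\nu$, such that for all $\sigma_1>c_\nu\sigma$ and $M_1\ge1$,*
$$\liminf_{n\to\infty}\delta\big(\mathcal W_n(\sigma_1,M_1),\mathcal R_n\big)>0.$$

*Remark 2.3* The critical smoothness is $1$, in contrast to the value $1/2$ in [10]. On far fewer than $\sqrt n$ blocks, END imposes essentially nothing beyond (3) on the block sums (Lemma 3.6). On far more than $\sqrt n$ blocks, it imposes a further constraint (Lemma 3.7). We do not settle the boundary cases $\nu=1$ and $p=p_\nu$, or the case $M=1$.

We turn to complete consistency. Fix $t\in[0,1]$ and a convex set $\mathcal G=-\mathcal G\subset\mathcal F$ whose members do not all vanish at $t$. Define
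$$\omega(\rho)=\sup\{f(t):f\in\mathcal G,\ \|f^+\|\le\rho,\ \|f^-\|\le\rho\},\qquad \rho_n=\sigma\sqrt{\frac{2m\log n}{n}}.$$

**Theorem 2.3** *Suppose $(H_1)$–$(H_3)$ hold. For estimators $T_n$ and $c>0$, consider the series*
$$\sum_{n\ge2}\ \sup P\big(|T_n-g(t)|>c\,\omega(\rho_n)\big),$$
*where the supremum is over $g\in\mathcal G$ and all error laws satisfying $(H_2)$. If $c>1$, the series converges for some sequence $T_n$. If $c<1$, it diverges for every sequence $T_n$.*

**Corollary 2.1** *Suppose $(H_1)$–$(H_3)$ hold. For $\mathcal G=\mathcal F$, the optimal rate $\omega(\rho_n)$ is of order $(\log n/n)^{(2\nu-1)/(4\nu)}$. For $\nu=3/2$, it is of order $(\log n/n)^{1/3}$, and any $p>5/2$ suffices.*

*Remark 2.4* For $\nu=3/2$, Corollary 2.1 of [8] gives $o(n^{-r/2})$ for each $r<2/3$ under five moments. That result concerns the linear estimator (2) and allows more general designs. Our estimator is nonlinear. The modulus method comes from Donoho [16], whose Gaussian modulus has the constraint $\|f\|\le\rho$. Here $f^+$ and $f^-$ are constrained separately, which is dual to the customary splitting of the weights. Theorem 2.3 shows that no estimator can recover the loss caused by that splitting.

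Finally, the dependence can change an exponent.

**Corollary 2.2** *Suppose $(H_1)$–$(H_3)$ hold. There is $c>0$ such that, for every sequence of tests of $g=0$ against*
$$g\in\mathcal F,\qquad\|g\|\ge cn^{-\nu/(2\nu+1)},$$
*the sum of the two worst-case error probabilities is at least $1-o(1)$.*

*Remark 2.5* In Gaussian white noise the detection rate is the smaller quantity $n^{-2\nu/(4\nu+1)}$; see Ingster and Suslina [17]. Hence white noise of level $C/\sqrt n$ cannot replace (4) in Theorem 2.1, whatever the value of $C$.

## 3 Some important lemmas

The first lemma collects known facts; see Liu [2] and Shen [18].

**Lemma 3.1** *Let $X_1,\dots,X_n$ be END with constant $M$, and let the functions $f_i$ be all nondecreasing or all nonincreasing. Then the $f_i(X_i)$ are END with constant $M$. If also $f_i\ge0$, then*
$$E\prod_if_i(X_i)\le M\prod_iEf_i(X_i).$$
*If the $X_i$ are centered, then $E(\sum_iX_i)^2\le C_M\sum_iEX_i^2$, where $C_M$ depends only on $M$.*

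Fix a smooth function $\chi\ge0$ supported in $(0,1)$ with $\|\chi\|=1$. By the *$d$ bumps* we mean the orthonormal functions $\chi_b(t)=\sqrt d\,\chi(dt-b+1)$, $1\le b\le d$. Let $V_K$ be the space of piecewise polynomials of degree at most $\lceil\nu\rceil$ on $K$ equal subintervals. The next lemma lists standard interpolation and approximation inequalities; see [19, 20].

**Lemma 3.2** *Let $g\in\mathcal F$.*

(i) *We have $\|g\|_\infty\le C\|g\|^{1-1/(2\nu)}$ and $\inf_{v\in V_K}\|g-v\|\le CK^{-\nu}$.*

(ii) *If $\nu>1$ and $s=\min(\nu-1,1/2)$, then*
$$\|g'\|\le C\|g\|^{1-1/\nu},\qquad\int_0^1\!\!\int_0^1\frac{|g'(x)-g'(y)|^2}{|x-y|^{1+2s}}\,dx\,dy\le C.$$

(iii) *Every linear combination $f$ of the $d$ bumps satisfies $\|f\|_{H^\nu}\le Cd^\nu\|f\|$.*

Put $\|u\|_*=\|u^+\|+\|u^-\|$, so that $\|u\|\le\|u\|_*\le\sqrt2\|u\|$.

**Lemma 3.3** *Let $Z\in\mathcal Z(M)$, $M\ge1$. If each of $u_1,\dots,u_k$ has constant sign, then*
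$$Ee^{Z(u_1+\dots+u_k)}\le Me^{(\|u_1\|+\dots+\|u_k\|)^2/2}.$$
*Consequently, $P(|Z(u)|>x\|u\|_*)\le2Me^{-x^2/2}$ and $EZ(u)^2\le C\|u\|^2$ for all $u$ and $x>0$.*

*Proof* Apply Hölder's inequality with exponents $\sum_j\|u_j\|/\|u_l\|$, and then (3). For the last assertions, write $u=u^+-u^-$ and use the exponential Markov inequality. □

**Lemma 3.4** *Let $d\le n$ and $1\le M\le n$. Let $z$ be a random vector in $\mathbb R^d$ with $Ee^{\pm\lambda_nz_b}\le Me^{\lambda_n^2/2}$ for all $b$. On an enlarged probability space, $z$ has a conditional expectation $z'$ such that*
$$\max_b|z'_b|\le\lambda_n,\qquad P(z'\ne z)\le(2M+1)n^{-2}.$$

*Proof* The event $\{\max_b|z_b|>\lambda_n\}$ has probability at most $2Mn^{-2}$. Let $A$ be its union with an event of probability $n^{-2}$. Put $z'=z$ off $A$ and $z'=E(z\mid A)$ on $A$. By Jensen's inequality,
$$e^{\pm\lambda_nE(z_b\mid A)}\le Me^{\lambda_n^2/2}/P(A)\le n^6=e^{\lambda_n^2}. \qquad\square$$

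For a partition of $\{1,\dots,n\}$ into blocks $G_1,\dots,G_d$ of consecutive indices, we write
$$n_b=\#G_b,\qquad I_b=\bigcup_{i\in G_b}\Big(\frac{i-1}n,\frac in\Big],\qquad\varphi_b=\sqrt{n/n_b}\;1_{I_b}.$$
The next lemma passes from (1) to (4). Binning and approximation spaces are used for related purposes in [12, 13].

**Lemma 3.5** *Suppose $(H_1)$–$(H_3)$ hold, and let $\sigma'>\sigma$. There are $L^2$-valued statistics $\hat g_n$ with the following property for large $n$. For each $g$ and each error law, there are $Z\in\mathcal Z(M)$ and a nonrandom function $h$ with $\|h\|=o(n^{-1/2})$ such that, outside an event of probability at most $Cn^{-2}$,*
$$\langle\hat g_n,u\rangle=\langle g+h,u\rangle+\sigma'\sqrt{m/n}\,Z(u)\qquad\text{for all }u.$$

*Proof* The condition $p>p_\nu$ means that $1/(p-1)<1-1/(2\nu)$. We can therefore choose $T$, $N$, and $K$ as integer parts of positive powers of $n$ such that
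$$T^{1-p}=o(n^{-1/2}),\qquad\lambda_nT=o(\sqrt N),\qquad K^{-\nu}=o(n^{-1/2}),\qquad KN=o(n).$$
Take blocks with $N\le n_b\le2N$, and let $\Pi$ be the orthogonal projection onto the span of the $\varphi_b$. Let $\psi(x)=\max(-T,\min(x,T))$ and
$$y=\sum_b1_{I_b}\frac1{n_b}\sum_{i\in G_b}\psi(Y_i).$$
We have $|E\psi(Y_i)-g(t_i)|\le CT^{1-p}$. The step function with values $g(t_i)$ is within $\|g'\|/n$ of $g$ in $L^2$. Hence $\|Ey-\Pi g\|=o(n^{-1/2})$.

The variables $e_i=\psi(Y_i)-E\psi(Y_i)$ are $m$-END with $|e_i|\le2T$. Also $Ee_i^2\le\sigma^2$, because $\psi$ is a contraction. Fix $\sigma_0\in(\sigma,\sigma')$ and put
$$z_b=\frac1{\sigma_0\sqrt{mn_b}}\sum_{i\in G_b}e_i,\qquad\text{so that}\qquad y-Ey=\sigma_0\sqrt{m/n}\sum_bz_b\varphi_b.$$
Let $\alpha\in\mathbb R^d$ have constant sign and satisfy $\max_b|\alpha_b|\le2\lambda_n$. Set $a_i=\alpha_b/(\sigma_0\sqrt{mn_b})$ for $i\in G_b$. Apply Hölder's inequality to the $m$ residue classes, then Lemma 3.1, and then $e^x\le1+x+x^2e^{|x|}/2$. For large $n$ this gives
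$$Ee^{\langle\alpha,z\rangle}\le M\prod_i(Ee^{ma_ie_i})^{1/m}\le M\exp\Big(\frac{m\sigma^2}2\sum_ia_i^2e^{2m|a_i|T}\Big)\le Me^{|\alpha|^2/2}.$$

Let $z'$ be given by Lemma 3.4. It is centered and satisfies the same bound, by Jensen's inequality. If $|\alpha_b|>2\lambda_n$, then $\alpha_bz'_b\le\alpha_b^2/2$ surely. The bound for $z'$ therefore holds for all $\alpha$ of constant sign. By Bessel's inequality, $Z_0(u)=\sum_bz'_b\langle\varphi_b,u\rangle$ belongs to $\mathcal Z(M)$.

It remains to remove the bias of $\Pi$. On each subinterval $J$, a function $v\in V_K$ satisfies
$$\|v'\|_{L^2(J)}\le CK\|v\|_{L^2(J)},\qquad\|v\|^2_{L^\infty(J)}\le CK\|v\|_{L^2(J)}^2.$$
Use the first bound and Poincaré's inequality on those $I_b$ that contain no breakpoint, and use the second bound on the others. We obtain
$$\|v-\Pi v\|^2\le C(KN/n)\|v\|^2=o(1)\|v\|^2.$$
We may thus define a linear operator $D$ by $D\Pi v=v-\Pi v$ for $v\in V_K$ and $D=0$ on $(\Pi V_K)^\perp$. Its norm tends to zero.

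Put $\hat g_n=(I+D)y$ and $h=E\hat g_n-g$. Since $(I+D)\Pi$ is the identity on $V_K$, Lemma 3.2(i) gives $\|h\|=o(n^{-1/2})$. Finally, put $Z(u)=(\sigma_0/\sigma')Z_0(u+D^*u)$. By Lemma 3.3, $Z\in\mathcal Z(M)$ as soon as $\sigma_0(1+\sqrt2\|D\|)\le\sigma'$. □

We now give the converse construction. It exploits, quantitatively, the negative dependence of sampling without replacement; for the qualitative property see Joag-Dev and Proschan [21].

Fix $0<\sigma_1<\sigma$, $1\le M_1<M$, and a small $\eta\in(0,1/6)$. Put $N=\lceil\sqrt n\log n\rceil$. Cut $\{1,\dots,n\}$ into *cells* of $m$ consecutive indices, the last of which may be shorter. Group the cells into blocks $G_1,\dots,G_d$, where $G_b$ consists of $N_b\in[N,2N]$ cells.

For $x,c\in\mathbb R^d$ and $r\in\mathbb R^n$, let $\Lambda(x,c,r)$ be the law of the vector $Y$ generated as follows, with independent randomizations.

1. Let $\hat\pi_b$ be $\frac12+\frac{x_b-c_b}{2\sigma(1-\eta)}$, clipped to $[0,1]$. Round $N_b\hat\pi_b$ randomly to an adjacent integer $K_b$ with mean $N_b\hat\pi_b$.
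2. Choose $K_b$ cells of $G_b$ uniformly without replacement. Put $\xi_i=1$ on the chosen cells and $\xi_i=-1$ on the others.
3. Clip $r_i$ to $[-\eta\sigma/2,\eta\sigma/2]$. Draw conditionally independent signs $\xi_i'$ with means $(1-\eta)\xi_i+r_i/\sigma$. Put $Y_i=c_b+\sigma\xi_i'$ for $i\in G_b$.

Let $\mu_b(f)$ be the average of $f$ over $I_b$, and put $r_i(f)=f(t_i)-\mu_b(f)$ for $i\in G_b$. Since $r_i(f)^2\le(n_b/n)\int_{I_b}f'^2$, we have
$$\max_i|r_i(f)|\le C\sqrt{N/n}\,\|f'\|,\qquad|r(f)|\le C\|f'\|\log n. \tag{7}$$

**Lemma 3.6** *Let $\nu>1$. If $\eta$ is small enough, the following statements hold for large $n$.*

(i) *The total variation distance between $\Lambda(x,c,r)$ and $\Lambda(x,c,r')$ is at most $C|r-r'|$.*

(ii) *Let $g\in\mathcal F$, and let $c$ be nonrandom with $|c_b-\mu_b(g)|\le\eta\sigma$. Let $z$ be centered, with $\max_b|z_b|\le\lambda_n$ and $Ee^{\langle\alpha,z\rangle}\le M_1e^{|\alpha|^2/2}$ for all $\alpha$ of constant sign. Put*
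$$x_b=\mu_b(g)+\sigma_1\sqrt{m/n_b}\,z_b.$$
*If $Y$ has law $\Lambda(x,c,r(g))$ given $z$, then the errors $Y_i-g(t_i)$ satisfy $(H_2)$.*

*Proof* (i) All probabilities in step 3 lie in $[\eta/4,1-\eta/4]$. Given $\xi$, the Kullback–Leibler divergence is therefore at most $C|r-r'|^2$. Apply Pinsker's inequality.

(ii) For large $n$ no clipping occurs, so $EY_i=\mu_b(g)+r_i(g)=g(t_i)$. Moreover, $\operatorname{Var}Y_i\le\sigma^2$, and $|Y_i-g(t_i)|\le(1+2\eta)\sigma\le B$ for small $\eta$. It remains to verify the dependence condition.

Each cell of $G_b$ is chosen with probability $\pi_b=E\hat\pi_b$, and $|\pi_b-1/2|\le\eta$. Write
$$\Delta_b=K_b-\pi_bN_b=\tfrac12\kappa_b\sqrt{N_b}\,z_b+\zeta_b,\qquad\kappa_b=\frac{\sigma_1}{\sigma(1-\eta)}\sqrt{\frac{mN_b}{n_b}}.$$
Given $z$, the rounding errors $\zeta_b$ are independent and centered, and each lies in an interval of length one. Surely, $\max_b|\Delta_b|=o(N)$.

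Fix a set of cells, $s_b$ of which lie in $G_b$. The probability that all of them are chosen, divided by $\prod_b\pi_b^{s_b}$, equals
$$\Gamma=E\prod_b\prod_{k=0}^{s_b-1}\frac{(K_b-k)^+}{\pi_b(N_b-k)}.$$
Since $x^+\le e^{x-1}$,
$$\frac{(K_b-k)^+}{\pi_b(N_b-k)}\le\exp\Big(\frac{\Delta_b-(1-\pi_b)k}{\pi_b(N_b-k)}\Big).$$
For large $n$, the factors with $k>\eta N_b$ are thus at most one. Discarding them, we may assume that $s_b-1\le\eta N_b$. Then
$$H_b:=\sum_{k<s_b}\frac1{N_b-k}\le\frac{s_b}{(1-\eta)N_b},\qquad\sum_{k<s_b}\frac k{N_b-k}\ge\frac{s_b(s_b-1)}{2N_b}.$$
The coefficients $H_b/\pi_b$ of the $\Delta_b$ are nonnegative. Hoeffding's lemma for the $\zeta_b$ and the hypothesis on $z$ yield
$$\Gamma\le M_1\exp\sum_b\Big[\frac{(\kappa_b^2N_b+1)s_b^2}{8\pi_b^2(1-\eta)^2N_b^2}-\frac{(1-\pi_b)s_b(s_b-1)}{2\pi_bN_b}\Big].$$
As $n\to\infty$ and $\eta\to0$, the coefficient of $s_b^2/N_b$ tends uniformly to $-2\gamma$, where $\gamma=(1-\sigma_1^2/\sigma^2)/4>0$. For small $\eta$ and large $n$, each bracket is therefore at most $(s_b-\gamma s_b^2)/N_b\le1/(4\gamma N)$. Since $d\le n/N$,
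$$\Gamma\le M_1\exp\Big(\frac n{4\gamma N^2}\Big)\le M.$$

Replacing $(K_b,\pi_b,z)$ by $(N_b-K_b,1-\pi_b,-z)$ gives the same bound for the event that none of the cells is chosen. The signs of the cells take only two values, so they are END with constant $M$.

Indices at least $m$ apart lie in distinct cells. Given $\xi$, the $Y_i$ are independent, and $P(Y_i>y\mid\xi)$ is a nondecreasing function of $\xi_i$ alone. Lemma 3.1 now gives both inequalities of Definition 1.1. □

The last two lemmas are needed for the smoothness threshold.

**Lemma 3.7** *Let the $\varepsilon_i$ be centered and END with constant $M$, with $E|\varepsilon_i|^p\le B^p$ for some $p>2$. Let $G_{jb}$, $1\le j\le R$, be disjoint index sets. Let the weights $a_i\ge0$ satisfy*
$$\sum_b\sum_{i\in G_{jb}}a_i^2\le1\quad\text{for each }j,\qquad\sum_{i\in G_{jb}}a_i\le1\quad\text{for each }j,b.$$
*Put $U_{jb}=\sum_{i\in G_{jb}}a_i\varepsilon_i$, $S_j=\sum_bU_{jb}$, and $Q_j=\sum_bU_{jb}^2$. Then*
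$$\frac1R\sum_{j=1}^RE(S_j^2-Q_j)\le\epsilon_R,$$
*where $\epsilon_R$ depends only on $R,M,B,p$ and tends to zero as $R\to\infty$.*

*Proof* First suppose that $|\varepsilon_i|\le T$, where $T\ge1$, and let $C$ depend on $T$ and $M$. By Lemma 3.1 and Hoeffding's lemma, any sum over a subset of the indices satisfies
$$Ee^{\lambda\sum a_i\varepsilon_i}\le Me^{\lambda^2T^2\sum a_i^2/2},\qquad\lambda\in\mathbb R.$$
Hence $Ee^{2|S_j|}\le C$ and $(EU_{jb}^4)^{1/2}\le C\sum_{i\in G_{jb}}a_i^2$. Minkowski's inequality then gives $EQ_j^2\le C$.

For $0<\lambda\le1/(2T)$, put $F_j^\pm=\prod_b(1\pm\lambda U_{jb})$. Each factor is a convex combination of $1$ and the variables $1\pm\lambda\varepsilon_i$, $i\in G_{jb}$. Expanding the product and using Lemma 3.1, we get
$$E\prod_j\big(1-s+sF_j^\pm\big)\le M,\qquad0\le s\le1.$$
Take $s=R^{-1/2}/2$. Apply Jensen's inequality, the bound $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $0\le F_j^\pm\le e^{|S_j|}$. This gives
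$$\frac1R\sum_jE(F_j^\pm-1)\le\frac{\log M}{sR}+Cs\le CR^{-1/2}.$$
On the other hand, $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$. Therefore
$$\frac{F_j^++F_j^-}2\ge\cosh(\lambda S_j)\,e^{-(1/2+\lambda T)\lambda^2Q_j}\ge1+\frac{\lambda^2}2(S_j^2-Q_j)-\lambda^3TQ_j-\frac{\lambda^4}2S_j^2Q_j.$$
The average in the lemma is thus at most $C(\lambda^{-2}R^{-1/2}+\lambda)$. With $\lambda=R^{-1/6}/(2T)$, it is at most $CR^{-1/6}$.

In general, write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is obtained by clipping $\varepsilon_i$ to $[-T/2,T/2]$ and centering. Both parts are nondecreasing functions of $\varepsilon_i$, and $E\varepsilon_i''^2\le B^p(T/2)^{2-p}$. By the last assertion of Lemma 3.1, replacing $\varepsilon_i$ by $\varepsilon_i'$ changes $ES_j^2$ and $EQ_j$ by at most $C(M,B,p)T^{1-p/2}$. Let $R\to\infty$ and then $T\to\infty$. □

**Lemma 3.8** *Let $d=\lfloor n^c\rfloor$ and $k=\lfloor n^a\rfloor$, where $0<6a<c$. There are $\beta=\beta(a,c)\in(0,1)$ and $d\times k$ matrices $A$, with rows of length $\sqrt{k/d}$, that have the following properties.*

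(i) *$|(A\vartheta)^+|^2\to1/2$ uniformly over unit vectors $\vartheta$. In particular, $\|A^\top A-I\|\to0$.*

(ii) *Let $\vartheta$ be uniform on the unit sphere, and put $v=A\vartheta$. For large $n$ and all $z\in\mathbb R^d$,*
$$\frac{|A^\top z|^2}k+\beta\frac{|z|^2}d\le4E_\vartheta\langle v^+,z\rangle^2.$$

*Proof* Take rows $\sqrt{k/d}\,x_b$, where the $x_b$ are independent and uniform on $\{\pm k^{-1/2}\}^k$. For a unit vector $\vartheta$, the quantity $|(A\vartheta)^+|^2$ is an average of $d$ independent variables in $[0,k]$ with mean $1/2$. It deviates from $1/2$ by more than $1/k$ with probability at most $2e^{-2d/k^4}$. It is also $2k$-Lipschitz on the sphere. A union bound over a $k^{-2}$-net of size at most $(3k^2)^k$ shows that the uniform deviation is at most $3/k$ with probability tending to one.

Similarly, $\max_{b\ne b'}|\langle x_b,x_{b'}\rangle|\le k^{-1/3}$ with probability at least $1-2d^2e^{-k^{1/3}/2}$. Fix a realization with both properties. This proves (i).

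For standard normal variables $\xi,\xi'$ with correlation $r$,
$$E|\xi\xi'|=\frac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)=\sum_{l\ge0}\beta_lr^{2l},\qquad0<\beta_l<1.$$
By homogeneity,
$$E_\vartheta|v_bv_{b'}|=d^{-1}\sum_l\beta_l\langle x_b,x_{b'}\rangle^{2l}.$$
Each matrix $(\langle x_b,x_{b'}\rangle^{2l})_{b,b'}$ is positive semidefinite by the Schur product theorem. Fix $l$ with $2la/3>c$. For this $l$, the off-diagonal row sums tend to zero, so the matrix is at least $I/2$ for large $n$. With $\beta=\beta_l/2$, we get
$$E_\vartheta\langle v^++v^-,z\rangle^2\ge\beta|z|^2/d.$$
Finally, $E_\vartheta\langle v,z\rangle^2=|A^\top z|^2/k$, and $v^+$ and $v^-$ have the same law. Part (ii) follows by averaging the identity
$$\langle v,z\rangle^2+\langle v^++v^-,z\rangle^2=2\langle v^+,z\rangle^2+2\langle v^-,z\rangle^2.\qquad\square$$

## 4 Proofs of main results

We write $\tau_j=\sigma_j\sqrt{m/n}$ for $j=1,2$.

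*Proof of Theorem 2.1* To prove $\delta(\mathcal A,\mathcal B)\to0$, it suffices to find a randomized transformation of the data of $\mathcal A$ with the following property. For each $g$ and each noise law, its output is within $o(1)$ in total variation of a mixture of laws that $\mathcal B$ allows at $g$. Any rule for $\mathcal B$ can then be applied to this output.

For (5), apply Lemma 3.5 with $\sigma<\sigma'<\sigma_2$. Put $\tau'=\sigma'\sqrt{m/n}$ and $\kappa=(\tau_2^2-\tau'^2)^{1/2}$. Output
$$X(u)=\langle\hat g_n,u\rangle+\kappa W(u),$$
where $W$ is an independent Gaussian white noise. Outside an event of probability $O(n^{-2})$, this equals $\langle g+h,u\rangle+\tau'Z(u)+\kappa W(u)$. By the Cameron–Martin formula, deleting $h$ changes the law by at most $\|h\|/\kappa=o(1)$. Since $(\tau'Z+\kappa W)/\tau_2\in\mathcal Z(M)$, this proves (5).

For (6), let $X$ come from $\mathcal W_n(\sigma_1,M_1)$. We use a rounded preliminary estimator, a device that goes back to Le Cam [9].

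Take $K=\lceil n^{1/4}\rceil$ equal subintervals $J_l$. Let $w_l$ be the corresponding bumps, rescaled to have integral one. Define a continuous function $\tilde g$ by
$$\tilde g'=-X(w_l')\ \text{ on }J_l,\qquad\int_0^1\tilde g=X(1).$$
On $J_l$, the variable $\tilde g'$ has mean $\int w_lg'$. By Lemma 3.3, its variance is at most $CK^3/n$. By Jensen's inequality and Lemma 3.2(ii),
$$\|E\tilde g'-g'\|^2\le CK\sum_l\iint_{J_l\times J_l}|g'(x)-g'(y)|^2\,dx\,dy\le CK^{-2s}.$$
Since $\|\tilde g-g\|_\infty\le\tau_1|Z(1)|+\|\tilde g'-g'\|$, we conclude that
$$E\|\tilde g'-g'\|^2+E\|\tilde g-g\|_\infty^2\le Cn^{-s/2}. \tag{8}$$

Use the blocks and the number $\eta$ of Lemma 3.6. The class $\mathcal F$ is equicontinuous. Fix a finite grid, independent of $n$, such that every $f\in\mathcal F$ varies by at most $\eta\sigma/4$ between any point and a nearest grid point. Let $t_b^*$ be a grid point nearest to the left endpoint of $I_b$.

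Draw $U$ uniformly from $[0,\eta\sigma)$, independently of everything else. Let $c_b(f)$ be the point of $U+\eta\sigma\mathbb Z$ nearest to $f(t_b^*)$. Then $|c_b(g)-\mu_b(g)|\le\eta\sigma$ for large $n$. Because the grid is fixed, (7) and (8) give
$$P\big(c(\tilde g)\ne c(g)\big)\le CE\|\tilde g-g\|_\infty\to0,\qquad E|r(\tilde g)-r(g)|\to0. \tag{9}$$

Now compute
$$x_b=\frac n{n_b}X(1_{I_b})=\mu_b(g)+\sigma_1\sqrt{m/n_b}\,z_b,\qquad z_b=Z(\varphi_b),$$
and output a vector with law $\Lambda(x,c(\tilde g),r(\tilde g))$.

Let $x'$ be obtained from $x$ by replacing $z$ with the vector $z'$ of Lemma 3.4. By (9) and Lemma 3.6(i), the law of the output is within $o(1)$ of $E\Lambda(x',c(g),r(g))$. By Jensen's inequality, $z'$ satisfies the hypotheses of Lemma 3.6(ii). Conditionally on $U$, the latter law is therefore allowed by $\mathcal R_n$ at $g$. This proves (6). □

*Proof of Theorem 2.2* In each part we define a loss on a subset of $\mathcal F$ and set it to zero elsewhere.

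(i) Put $q=p/(p-1)$. The condition $p<p_\nu$ means that $2-q<1/(2\nu)$. Take $d=\lfloor n^c\rfloor$ with $2-q<c<1/(2\nu)$, and let $a=n^{-1/2}\log^2n$. By Lemma 3.2(iii), the functions
$$g_s=ad^{-1/2}\sum_{b=1}^ds_b\chi_b,\qquad s\in\{-1,1\}^d,$$
belong to $\mathcal F$ for large $n$. An action is a sign vector $\hat s$. Its loss is one if $\langle s,\hat s\rangle<\sqrt d\log n$, and zero otherwise.

In $\mathcal W_n(\sigma_2,M_2)$, compute
$$x_b=\frac{X(\chi_b)}{\tau_2}=\frac{as_b}{\tau_2\sqrt d}+Z(\chi_b).$$
By Lemma 3.3, $\max_b|x_b|\le2\lambda_n$ with probability tending to one, and $\sum_bs_bZ(\chi_b)=O_P(\sqrt d)$. Draw independent signs $\hat s_b$ with means $x_b/(2\lambda_n)$, clipped to $[-1,1]$. Uniformly in $s$ and $Z$,
$$\langle s,\hat s\rangle=\frac{a\sqrt d}{2\lambda_n\tau_2}+O_P(\sqrt d).$$
The first term has order $\sqrt d\log^{3/2}n$, so the maximal risk tends to zero.

In $\mathcal R_n$, put $y=c_0a^{-1/(p-1)}$. Take independent responses with $Y_i=y\operatorname{sign}g_s(t_i)$ with probability $|g_s(t_i)|/y$, and $Y_i=0$ otherwise. Then $EY_i=g_s(t_i)$ and $E|Y_i|^p\le Cc_0^{p-1}$, so $(H_2)$ holds for a small constant $c_0$. The expected number of nonzero responses is at most $Cna^q=o(\sqrt d)$.

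Give $s$ the uniform prior. Given the data, the signs of bumps containing no nonzero response remain independent and uniform. Every rule therefore has $E|\langle s,\hat s\rangle|\le(1+o(1))\sqrt d$. By Markov's inequality, its maximal risk is at least $1-o(1)$. This proves (i).

(ii) Choose constants with
$$\frac12<c<\frac1{2\nu},\qquad0<a<\min\{c/6,\ 2c-1,\ 1-2\nu c\}.$$
Take $d,k,A,\beta$ from Lemma 3.8, and put $c_\nu=\sqrt{1-\beta/2}$. Fix a large integer $R$, and label the $Rd$ bumps as $\chi_{jb}$, $j\le R$, $b\le d$. For $\theta=(\theta_1,\dots,\theta_R)\in\mathbb R^{kR}$, put
$$g_\theta=\tau_1\sum_{j,b}(A\theta_j)_b\chi_{jb}.$$
On the ball $|\theta|^2\le kR\log n$, we have $\|g_\theta\|_{H^\nu}^2\le Cd^{2\nu}k\log n/n\to0$, so $g_\theta\in\mathcal F$. We estimate $\theta$ in this ball with the loss
$$\min\{1,\ |\hat\theta-\theta|^2/(2kR)\}.$$

We first bound the risk in (4) from below. Define $s_n$ by $s_n^{-1}=\sup_{|\vartheta|=1}|(A\vartheta)^+|$, so that $s_n^2\to2$. For $\alpha\ge0$,
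$$|A^\top\alpha|=\sup_{|\vartheta|=1}\langle A\vartheta,\alpha\rangle\le|\alpha|/s_n.$$
Hence, if $\gamma$ is standard normal in $\mathbb R^{kR}$, the process
$$Z(u)=s_n\sum_{j,b}(A\gamma_j)_b\langle\chi_{jb},u\rangle$$
belongs to $\mathcal Z(1)$. With this noise, the observation is a function of $\theta+s_n\gamma$.

The prior $N(0,\frac12(\log n)I)$ gives the ball mass tending to one. Its posterior is normal with covariance $(2+o(1))I$. By Anderson's inequality and the law of large numbers, the Bayes risk tends to one. So does the minimax risk in $\mathcal W_n(\sigma_1,M_1)$.

We next bound the risk in (1) from above. Put
$$y_{jb}=\frac{\sum_i\chi_{jb}(t_i)Y_i}{\tau_1\sum_i\chi_{jb}(t_i)^2},\qquad\hat\theta_j=(A^\top A)^{-1}A^\top y_j.$$
For $t_i$ in the support of $\chi_{jb}$, let $w_i=\sqrt{mn}\,\chi_{jb}(t_i)/\sum_{i'}\chi_{jb}(t_{i'})^2$. Let $G_{jb}^l$ be the set of these indices that are congruent to $l$ modulo $m$. Then
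$$y_j=A\theta_j+\frac1{\sigma_1m}\sum_{l=1}^mz_j^l,\qquad z_{jb}^l=\sum_{i\in G_{jb}^l}w_i\varepsilon_i. \tag{10}$$
Since $n/d\to\infty$, Riemann sums give, uniformly in $j,b,l$,
$$\sum_{i\in G_{jb}^l}w_i^2=1+o(1),\qquad\sum_{i\in G_{jb}^l}w_i\le C\sqrt{n/d}.$$

Fix $l$. The errors in this residue class are END. With $v$ as in Lemma 3.8(ii), set
$$\Phi=\frac4R\sum_jE_\vartheta E\langle v^+,z_j^l\rangle^2,\qquad\Psi=\frac1{Rd}\sum_jE|z_j^l|^2.$$
For fixed $\vartheta$, use the weights $a_i=v_b^+w_i$, $i\in G_{jb}^l$. For each $j$, their squares sum to $1/2+o(1)$. Their sum over $G_{jb}^l$ is at most $C\sqrt{kn}/d$, which tends to zero because $a<2c-1$. This is the step that needs more than $\sqrt n$ bumps.

Lemma 3.7 therefore applies both with singleton groups and with the groups $G_{jb}^l$. Average over $\vartheta$ and use $E_\vartheta(v_b^+)^2=1/(2d)$. The two applications give, respectively,
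$$\Phi\le2\sigma^2+4\epsilon_R+o(1),\qquad\Phi\le2\Psi+4\epsilon_R.$$
Together with Lemma 3.8(ii), these bounds yield
$$\frac1{kR}\sum_jE|A^\top z_j^l|^2\le\Phi-\beta\Psi\le(1-\beta/2)\Phi+2\beta\epsilon_R\le(2-\beta)\sigma^2+4\epsilon_R+o(1).$$
By (10), convexity, and Lemma 3.8(i), the maximal risk of $\hat\theta$ is at most
$$\frac{c_\nu^2\sigma^2+2\epsilon_R}{\sigma_1^2}+o(1).$$
If $\sigma_1>c_\nu\sigma$ and $R$ is large, the limit is less than one. This proves (ii). □

*Proof of Theorem 2.3* The norm $\|f\|_\circ=\max(\|f^+\|,\|f^-\|)$ has dual norm $\|\cdot\|_*$. In $L^2\times\mathbb R$, the convex set $\{(f,f(t)):f\in\mathcal G\}$ is disjoint from the open convex set
$$\{(f,y):\|f\|_\circ<\rho_n,\ y>\omega(\rho_n)\}.$$
Separate these sets by the Hahn–Banach theorem. The coefficient of $y$ cannot vanish, because $0\in\mathcal G$. After normalizing it and using symmetry, we obtain $u_n\in L^2$ with
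$$\sup_{f\in\mathcal G}|f(t)-\langle f,u_n\rangle|+\rho_n\|u_n\|_*\le\omega(\rho_n). \tag{11}$$

Let $c>1$. Choose $\kappa>1$ with $\kappa^2<c$, apply Lemma 3.5 with $\sigma'=\kappa\sigma$, and put $T_n=\langle\hat g_n,u_n\rangle$. Use Lemma 3.3 with $x=\kappa\sqrt{2\log n}$, together with (11). Outside an event of probability at most $Cn^{-2}+2Mn^{-\kappa^2}$, and for large $n$,
$$|T_n-g(t)|\le\omega(\rho_n)+(\kappa^2-1+o(1))\rho_n\|u_n\|_*\le c\,\omega(\rho_n).$$
The series therefore converges.

Let $c<1$. Choose $\kappa\in(c,1)$ and $M_1\in(1,M)$, and put $\sigma_1=\kappa\sigma$. Since $\omega(\kappa\rho_n)\ge\kappa\omega(\rho_n)>0$, there is $f\in\mathcal G$ with
$$\|f\|_\circ\le\kappa\rho_n=\tau_1\sqrt{2\log n},\qquad f(t)>c\,\omega(\rho_n).$$
By Lemma 3.2 and (7), $\|f\|_\infty\to0$ and $|r(f)|\to0$.

Let $\xi$ take each of the values $\pm1$ with probability $q_n=(M_1-1)/(2n)$, and let $\xi=0$ otherwise. Put $Z(u)=\xi\langle f,u\rangle/\tau_1$. For $u$ of constant sign,
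$$Ee^{Z(u)}\le1+2q_ne^{\sqrt{2\log n}\,\|u\|}\le1+2q_nne^{\|u\|^2/2}\le M_1e^{\|u\|^2/2}.$$
Also $|Z(\varphi_b)|\le\lambda_n$. Apply Lemma 3.6(ii) with $z_b=Z(\varphi_b)$ and all centers equal to zero. It gives error laws satisfying $(H_2)$ for both $g=f$ and $g=-f$.

If $g=f$ and $\xi=-1$, the data have law $\Lambda(0,0,r(f))$. If $g=-f$ and $\xi=1$, they have law $\Lambda(0,0,-r(f))$. By Lemma 3.6(i), these two laws are within $o(1)$ in total variation. No number is within $c\,\omega(\rho_n)$ of both $f(t)$ and $-f(t)$. Hence the two error probabilities of any estimator sum to at least $(1-o(1))q_n$. Since $\sum_nq_n=\infty$, the series diverges. □

*Proof of Corollary 2.1* Lemma 3.2(i) gives $\omega(\rho)\le C\rho^{1-1/(2\nu)}$. For the reverse bound, let $\rho\le1$ and $h=\rho^{1/\nu}$. Take a smooth compactly supported function $f_0$ with $f_0(0)=1$. For a small constant $c_0$, the function
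$$f=c_0h^{\nu-1/2}f_0\big((\cdot-t)/h\big)$$
belongs to $\mathcal F$. It satisfies $\|f\|\le\rho$ and $f(t)=c_0\rho^{1-1/(2\nu)}$. Finally, $p_{3/2}=5/2$. □

*Proof of Corollary 2.2* Fix $\sigma_1\in(0,\sigma)$ and put $d=\lceil n^{1/(2\nu+1)}\rceil$. For a small constant $c_0\in(0,1]$, the functions
$$g_s=c_0\tau_1\sum_{b=1}^ds_b\chi_b,\qquad s\in\{-1,1\}^d,$$
belong to $\mathcal F$ by Lemma 3.2(iii). They satisfy $\|g_s\|\ge cn^{-\nu/(2\nu+1)}$ for some $c>0$.

If $s$ is uniform, then $Z(u)=\langle g_s,u\rangle/\tau_1$ belongs to $\mathcal Z(1)$ by Hoeffding's lemma. In (4), the null hypothesis with this noise has exactly the same law as the uniform mixture of the alternatives $g_s$ with zero noise. The two worst-case error probabilities of any test in $\mathcal W_n(\sigma_1,1)$ therefore sum to at least one. By (6), the corresponding sum in $\mathcal R_n$ is at least $1-o(1)$. □
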